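# The Price of Verification in RL for Language Models: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from internal feedback (RLIF) often improves a language model and then degrades it. Reinforcement learning with verifiable rewards (RLVR) is more stable but needs ground truth. We determine how much verification separates the two. We study sampled GRPO updates at any constant step size, for autoregressive linear-softmax policies whose features have a smooth positive density. The internal reward may be majority vote, answer agreement or normalized likelihood.

With $O(T^a)$ verifier calls in $T$ steps, for any $a<1/3$ and any adaptive placement of the calls, training forgets the base model. The policy has a limit law that depends on neither the initialization nor the verifier, and almost surely it returns infinitely often to the vicinity of the worst greedy policy. Conversely, $T^{1/3+o(1)}$ random spot checks make the accuracy converge almost surely and protect the accuracy of a confident base model. For spot checks, the threshold rate is $t^{-1/3}\log\log t$.

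## 1 Introduction

RLVR drives much of the recent progress in language-model reasoning [2], but it requires correct answers. RLIF replaces them with the model's own votes or confidence [3–6]. In experiments its accuracy typically rises and then falls [1, 7, 8].

Chen, Li and Zou [1] analyze both methods as a choice among reasoning patterns for one question. In their model RLVR converges to the best pattern, while RLIF with two answers and random success rates selects the worst with probability one half. Other theories describe RLIF as *sharpening* the base model's preferences [8, 9]. Under sharpening, training fails when those preferences are wrong. This leaves two questions. Is RLIF safe when the base model is good? If not, how much verification makes it safe?

We answer both questions for a policy whose parameters are shared across a stream of questions. We analyze the sampled updates, and we do not freeze the success rates of patterns. The main contributions are as follows.

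- **Too little verification erases the base model (Theorem 1).** With $O(T^a)$ calls, $a<1/3$, all base models have the same limiting expected accuracy. For two answers, this accuracy is exactly $1/2$.
- **The exponent $1/3$ is exact (Theorem 2).** Slightly more than $T^{1/3}\log\log T$ calls give almost sure convergence. For random spot checks, the iterated logarithm is also sharp.
- **Gradient flow predicts the wrong outcome (Proposition 3).** On a Gaussian task, the RLIF flow converges to Bayes accuracy. The sampled algorithm first follows it, and then its expected accuracy falls to chance.

## 2 Related Works

**Theory of internal feedback.** Huang et al. [9] formalize sharpening. He et al. [8] derive it for majority voting when the majority answer stays fixed. Hwang et al. [10] study which answer locks in under a frozen kernel, and Ding [11] attributes collapse to coupling across tasks. Labels are used to escape lock-in in [12], with a tabular analysis. We know of no earlier limit law for sampled RLIF that is independent of the base model, and no earlier threshold for its verification budget.

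**Self-training and stochastic dynamics.** Frei et al. [13] prove that weight-normalized self-training approaches Bayes accuracy on mixtures, with step and batch sizes tuned to the target error. The rise in Proposition 3 is an instance of that phenomenon. Wu et al. [14] obtain a rise and fall in overparameterized regression through repeated projections. Kühn et al. [15] derive cube-root weight growth from a thin layer of examples near the decision boundary, in supervised classification. The same geometry drives our Lemma A.2. Our time change follows Lamperti [16], and the iterated logarithm is analogous to logarithmic cooling in simulated annealing [17].

## 3 Preliminaries

**Policy.** A response $y$ consists of $H\ge1$ tokens from a finite vocabulary of size at least two. View the $d$ nonempty prefixes as edges of a tree. A question supplies a feature matrix $\Phi\in\mathbb R^{d\times n}$, $n\ge2$, with one row per edge. Weights $w\in\mathbb R^n$ give logits $z=\Phi w$. Let $\pi_e$ be the softmax probability of edge $e$ among its siblings, and let $\pi(y)$ be the product of the $\pi_e$ along $y$.

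Each response has a final answer, and many responses may share one. Write $r(y)=1$ if that answer is correct and $r(y)=0$ otherwise. Let $\mathrm{ACC}(w)$ be the accuracy of a sampled response, averaged over questions. Let $J(u)$ be the accuracy of greedy decoding, which depends only on the direction $u=w/|w|$ in the unit sphere $\mathbb S$.

**Update.** Fix a step size $\eta>0$, a group size $G\ge2$ and a base model $w_0\neq0$. Each step draws a fresh question and independent responses $y_1,\dots,y_G$. It then makes the on-policy GRPO update [2]

$$
w_{t+1}=w_t+\eta\,\Phi^\top g,\qquad g=\frac1G\sum_{i=1}^G A_i\,s(y_i),\qquad s(y)=\nabla_z\log\pi(y).
$$

As in the dynamical theorems of [1], there is no KL penalty. We write $u_t=w_t/|w_t|$.

**Verification.** If the verifier is called, $A_i$ is $r(y_i)$ centered by the group mean and optionally divided by the group standard deviation, with $0/0=0$. Otherwise $A$ is an internal advantage, defined below.

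A *verification strategy* decides when to call. It may use the whole past, the current question and group, and even the correct answer. Let $N_T$ be the number of calls in the first $T$ steps.

*Spot checking* at deterministic rates $p_t\in[0,1]$ calls the verifier with probability $p_t$ whenever the sampled answers disagree. With majority-vote internal rewards, $p_t\equiv1$ is RLVR and $p_t\equiv0$ is RLIF.

## 4 Theoretical Characterization of Partially Verified Training

### 4.1 A Framework with Shared Parameters

The *type* of a question is its partition of the responses by final answer, together with its set of correct responses. There are finitely many types.

**Assumption 1.** Given the type, $\Phi$ has a strictly positive Schwartz density. With positive probability, a question has both a correct and an incorrect response.

Any bounded features satisfy the density condition after independent Gaussian noise of arbitrarily small variance is added. The best accuracy can therefore be arbitrarily close to one.

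Consider a group in which the indices in a nonempty proper subset $I$ hold a response $y$, and the other indices hold $y'\ne y$. With $\sigma$ the logistic function, put

$$
\Delta=\log\frac{\pi(y)}{\pi(y')},\qquad \alpha_I=\frac1G\sum_{i\in I}A_i,\qquad q_I(\Delta)=\sigma(\Delta)^{|I|}\sigma(-\Delta)^{G-|I|},
$$

$$
\psi(\Delta)=\sum_I q_I(\Delta)\,\mathbb E\alpha_I,\qquad \varpi(\Delta)=\sum_I q_I(\Delta)\,\mathbb E\alpha_I^2 .
$$

These functions may depend on whether $y$ and $y'$ have the same answer.

**Assumption 2.** The internal advantage $A$ is uniformly bounded, sums to zero and may be randomized. It has three further properties.

1. Its law depends only on which sampled answers coincide and on the ratios $\pi(y_i)/\pi(y_j)$. The law is weakly continuous in the ratios, except possibly where all of them equal one.
2. It does not favor the less likely response on average: $\Delta\psi(\Delta)\ge0$.
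3. When the two answers differ, $\inf_{0<|\Delta|\le1}\varpi(\Delta)>0$.

For $G\ge3$, this covers majority vote with uniform tie-breaking [3, 7] and answer frequency [5], either centered or standardized. It also covers standardized sequence log-likelihood [4], standardized likelihood, and centered fair-coin rewards. Indeed, $\mathbb E\alpha_I$ is either zero or has the sign of $|I|-G/2$ for the voting rewards, and it has the sign of $\Delta$ for the likelihood rewards.

Exchanging $(I,\Delta)$ with $(I^c,-\Delta)$ changes nothing that an internal reward can see, and it negates $\alpha_I$. Hence **$\psi$ is odd** for internal rewards.

### 4.2 Training Dynamics with Sparse Verification

**Theorem 1 (The base model is forgotten).** Under Assumptions 1 and 2, there is a probability measure $\mu$ on $\mathbb S$ with full support and the following properties. It is determined by $\eta$, $G$, the internal reward and the distribution of unlabeled questions. For every $w_0\ne0$, every $a<1/3$, and every verification strategy with $N_T=O(T^a)$ almost surely:

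1. The direction $u_t$ converges in distribution to $\mu$, and $\mathbb E\,\mathrm{ACC}(w_t)\to\int J\,d\mu$.
2. Almost surely, for every nonempty open $O\subset\mathbb S$ and every $\delta>0$, the direction visits $O$ during $[T,T^{1+\delta}]$ for all large $T$. In particular,
$$
\liminf_{t\to\infty}\mathrm{ACC}(w_t)=\min_{\mathbb S}J,\qquad \limsup_{t\to\infty}\mathrm{ACC}(w_t)=\max_{\mathbb S}J .
$$
3. If there are just two responses and exactly one is correct, then $\mathbb E\,\mathrm{ACC}(w_t)\to1/2$.

The theorem includes pure RLIF and allows an optimal base model. The policy does become deterministic, since $|w_t|\asymp t^{1/3}$, and the fraction of steps with a nonzero update tends to zero. Nevertheless, the answers it is certain of keep changing.

The mechanism is as follows. At norm $R$, about a $1/R$ fraction of questions produce an update. Almost all such updates come from a near tie at a single token, in line with the sparse critical tokens observed in [1]. Because $\psi$ is odd, the internal pushes on the two sides of a tie cancel to first order. The update thus has mean $O(R^{-2})$ and variance of order $R^{-1}$.

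For the direction, this gives drift $O(R^{-3})$ and variance of order $R^{-3}\asymp1/t$. The direction therefore diffuses a constant distance whenever the training time doubles. One verifier call moves it by about $1/R$, so about $t^{1/3}$ calls per doubling are needed to compete.

### 4.3 The Threshold for Stable Training

**Theorem 2 (Verification threshold).** Under Assumptions 1 and 2, consider spot checking from any $w_0\ne0$, and set
$$
\beta_t=\frac{p_t\,t^{1/3}}{\log\log t}.
$$

1. If $\beta_t\to0$, then part 2 of Theorem 1 holds.
2. If $\beta_t\to\infty$, then $\mathrm{ACC}(w_t)$ converges almost surely to a critical value of $J$.
3. Suppose $\beta_t\to\infty$ and all $p_t>0$. For every fixed $u_0$ and $\epsilon>0$,
$$
\Pr\big(\mathrm{ACC}(w_t)\ge \mathrm{ACC}(w_0)-\epsilon\ \text{ for all }t\big)\to1\qquad\text{as }|w_0|\to\infty .
$$

In all cases, $N_T=O\big(1+\sum_{1\le t\le T}p_t\,t^{-1/3}\big)$ almost surely.

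If $\beta_t$ increases to infinity, however slowly, stable training uses $O(\beta_T\,T^{1/3}\log\log T)$ calls. When $J$ is nonconstant, Theorem 1 rules out every smaller exponent, even for a strategy that knows the correct answers in advance. The exponent does not depend on the vocabulary, response length, dimension, group size or step size.

## 5 Case Study: Rise, Fall and Rescue

Take two responses $\pm1$ and a uniformly random correct answer $Y$. Let the two rows of $\Phi$ be $\pm Ym/2$ plus independent $N(0,I/2)$ noise, where $m\ne0$. Their difference is $x\sim N(Ym,I)$. Then $J(u)=\mathsf N(u\cdot m)$, where $\mathsf N$ is the normal distribution function, and the Bayes accuracy is $J^*=\mathsf N(|m|)$.

**Proposition 3.** Use majority vote with $G\ge3$, and suppose $u_0\cdot m>0$.

1. Along the mean flow of RLIF, the accuracy converges to $J^*$.
2. For every $\epsilon>0$ and all small enough $\eta$, sampled RLIF reaches accuracy $J^*-\epsilon$ with probability at least $1-\epsilon$.
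3. For every $\eta>0$, sampled RLIF satisfies $\mathbb E\,\mathrm{ACC}(w_t)\to1/2$, and almost surely $\liminf_t\mathrm{ACC}(w_t)=1-J^*$.
4. With the spot checks of Theorem 2(3), $\Pr(\mathrm{ACC}(w_t)\to J^*)\to1$ as $|w_0|\to\infty$.

For large $|m|$, a model whose majority answer is barely better than chance becomes nearly perfect without labels. Its expected accuracy then ends below where it began. The limits $\eta\to0$ and $t\to\infty$ do not commute.

## 6 Conclusions and Limitations

In this model, a good initialization does not make internal feedback safe. Stability requires continued verification, and the budget has exponent exactly $1/3$.

The results are asymptotic. The time needed to forget may be extremely long for small $\eta$, and we do not claim that this mechanism explains every collapse seen in practice. We assume fixed features, a constant step size and no KL penalty. Assumption 1 excludes a finite training set without feature noise.

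Assumption 2 excludes rewards that inspect whole next-token distributions, including the self-certainty reward used in [1, 6]. Finally, the lower bound concerns when to call the verifier. It does not cover early stopping or returning to a checkpoint.

## References

[1] X. Chen, T. Li, D. Zou. Reshaping reasoning in LLMs: A theoretical analysis of RL training dynamics through pattern selection. arXiv:2506.04695.

[2] Z. Shao et al. DeepSeekMath. arXiv:2402.03300.

[3] Y. Zuo et al. TTRL: Test-time reinforcement learning. arXiv:2504.16084.

[4] S. Agarwal et al. The unreasonable effectiveness of entropy minimization in LLM reasoning. arXiv:2505.15134.

[5] Q. Zhang et al. Right question is already half the answer. arXiv:2504.05812.

[6] X. Zhao et al. Learning to reason without external rewards. arXiv:2505.19590.

[7] S. Shafayat et al. Can large reasoning models self-train? arXiv:2505.21444.

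[8] B. He et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660.

[9] A. Huang et al. Self-improvement in language models: The sharpening mechanism. arXiv:2412.01951.

[10] J. Hwang, S. Park, D. Choi, U. Hwang. The race is decided early! A kernel law predicts lock-in in majority-vote test-time RL. arXiv:2611.11165.

[11] P. Ding. Collective dynamics of self-reinforcement. arXiv:2610.37553.

[12] One label to identify, not to supervise: Escaping majority lock-in in label-free self-improvement. arXiv:2612.37014.

[13] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805.

[14] M. Wu, A. Y. Yang, Q. Sun. Why self-training helps and hurts. arXiv:2602.14029.

[15] M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.

[16] J. Lamperti. Semi-stable Markov processes I. *Z. Wahrsch. Verw. Gebiete*, 1972.

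[17] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

[18] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[19] N. Ikeda, S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland, 1989.

## Appendix A: Deferred Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $w_0$, $t$ or $p_t$. We write $R_t=|w_t|$ and extend functions on $\mathbb S$ to be homogeneous of degree zero.

### A.1 One Step at Large Norm

An *internal update* never calls the verifier. A *checked update* calls it exactly when the answers disagree.

**Lemma A.1.** The function $J$ is smooth. Let $\zeta=\eta\Phi^\top g$ be an internal or checked update at $w=Ru$, with $R\ge1$. The following hold uniformly in $u$, with limits taken as $R\to\infty$.

- **(a)** $\mathbb E|\zeta|^k+\mathbb E|w\cdot\zeta|^k\le C_k/R$ for every $k\ge1$. The probability of a nonconstant group and the difference $|\mathrm{ACC}(w)-J(u)|$ are at most $C/R$.
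- **(b)** $R\,\mathbb E\zeta\zeta^\top$ converges to a smooth matrix $\Sigma(u)$ that is positive definite on $u^\perp$.
- **(c)** $\mathbb E[w\cdot\zeta]\ge-C/R^2$.
- **(d)** For a checked update, $\mathbb E\zeta=c_*\nabla J(u)/R+O(R^{-2})$, where $c_*>0$ is constant.
- **(e)** For an internal update, $R^2\,\mathbb E\zeta$ converges to a smooth vector $b(u)$.

*Proof.* We condition on the type and average over types at the end. Given $z$, the vector $g$ is independent of $\Phi$. For a polynomial $Q$, define $F_{u,Q}$ by
$$
\mathbb E[Q(\Phi)f(\Phi u)]=\int_{\mathbb R^d}F_{u,Q}(\xi)f(\xi)\,d\xi .
$$
Write $\Phi=\xi u^\top+BO_u^\top$, where $O_u$ is a locally smooth orthonormal frame of $u^\perp$, and integrate out $B$. This shows that $u\mapsto F_{u,Q}$ is a smooth map into Schwartz space. The error bounds below are uniform over bounded sets of Schwartz functions $F$.

**Step 1: Gaps.** For a sibling pair $P=\{e,e'\}$, put $\delta_P=|z_e-z_{e'}|$. Define
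$$
\varepsilon_1(z)=\sum_Pe^{-\delta_P/4},\qquad \varepsilon_2(z)=\sum_{P\ne P'}e^{-(\delta_P+\delta_{P'})/4}.
$$
Two distinct pairs give linearly independent forms $z_e-z_{e'}$. Hence
$$
\int|F(\xi)|\,\varepsilon_k(R\xi)\,d\xi\le CR^{-k},\qquad k=1,2. \tag{1}
$$

Let $\Pi$ be the probability, given $z$, of a particular ordered group. The quantity $z\cdot s(y)$ equals $\log\pi(y)$ plus the sum of the token entropies along $y$. Therefore $|g|\le C$ and $|z\cdot g|\le C(1+|\log\Pi|)$. The group thus contributes at most $C_k\sqrt\Pi$ to $\mathbb E[|g|^k+|z\cdot g|^k\mid z]$.

A constant group has $g=0$. If two responses in a group first differ at the pair $P$, then $\Pi\le e^{-\delta_P}$. A sampled response differs from the greedy one with probability at most $\varepsilon_1$. Together with (1), these facts prove (a).

**Step 2: Reduction to one token.** Let $y,y'$ first differ at $P=\{e,e'\}$, with $e$ on $y$. Put $\nu=\mathbf 1_e-\mathbf 1_{e'}$ and $h=z_e-z_{e'}$. Let $\chi(z)$ indicate that both of the following hold:

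- every other edge of $y$ or $y'$ has a strictly larger logit than all its siblings;
- $(z_e+z_{e'})/2$ exceeds the logits of all remaining siblings of $e$.

The function $\chi$ is invariant under positive scaling and under translation along $\nu$.

A group with three distinct responses splits at two distinct pairs. A group consisting of $y,y'$ with $\chi=0$ contains an edge that has the weakly smaller logit in some pair $P'\neq P$. In both cases $\Pi\le e^{-(\delta_P+\delta_{P'})/2}$ for two distinct pairs. By Step 1, these groups contribute $O(\varepsilon_2)$ to every moment.

Now suppose $\chi=1$, and put $\varepsilon'=\sum_{P'\ne P}e^{-\delta_{P'}/2}$. Then $\Delta=h+\theta$, where $\theta$ is bounded, depends only on logits below the split, and is $O(\varepsilon')$. The softmax formula also gives
$$
\pi(y)+\pi(y')=1-O(\varepsilon'),\quad s(y)-s(y')=\nu+O(\varepsilon'),\quad z\cdot(s(y)-s(y'))=\Delta+O(\varepsilon').
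$$
For the last estimate, the common prefix cancels and the split contributes $h$. Each later token contributes at most a sum of terms $\delta_{P'}e^{-\delta_{P'}}$ in absolute value.

The group with index set $I$ has probability $(\pi(y)+\pi(y'))^Gq_I(\Delta)$, and its update is $g=\alpha_I(s(y)-s(y'))$. Since $q_I(\Delta)\le e^{-|\Delta|}\le Ce^{-|h|}$, we obtain
$$
\mathbb E\big[(g,\ z\cdot g,\ gg^\top)\mid z\big]=\sum_{\{y,y'\}}\chi\cdot\big(\psi(\Delta)\nu,\ \Delta\psi(\Delta),\ \varpi(\Delta)\nu\nu^\top\big)+O(\varepsilon_2). \tag{2}
$$
Here $\psi$ and $\varpi$ are computed from the advantage actually used for that pair.

For a verified pair, $\psi=(r(y)-r(y'))\psi^*$ with $\psi^*$ positive and even. This is because, when only $y$ is correct, $\alpha_I$ is a positive function of $|I|(G-|I|)$. Consequently $\int\Delta\psi(\Delta)\,d\Delta\ge0$ for every pair, verified or not.

**Step 3: Integration across a tie.** Let $\Gamma=\{\xi:\nu\cdot\xi=0,\ \chi(\xi)=1\}$. It has positive hyperplane measure. If $|K(\Delta)|\le Ce^{-|\Delta|/2}$, a change of variables gives
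$$
\begin{aligned}
\int F(\xi)\chi(\xi)K(\Delta(R\xi))\,d\xi
&=\frac1{\sqrt2R}\int_\Gamma\int_{\mathbb R}F\Big(\xi+\frac{\Delta-\theta(R\xi)}{2R}\,\nu\Big)K(\Delta)\,d\Delta\,d\xi\\
&=\frac1{\sqrt2R}\int_{\mathbb R} K\int_\Gamma F+O(R^{-2}).
\end{aligned} \tag{3}
$$
Equations (1)–(3) prove (c), as well as the convergence and smoothness in (b).

For nonzero $v\perp u$, a pair contributes $\frac{\eta^2}{\sqrt2}\int\varpi\int_\Gamma F_{u,Q}$ to $v^\top\Sigma v$, where $Q=(\nu\cdot\Phi v)^2$. The pair $(\Phi u,\Phi v)$ has a positive joint density, so $F_{u,Q}>0$. A correct and an incorrect response have $\int\varpi>0$. This completes (b).

**Step 4: The checked mean.** For a checked update, every pair satisfies $\int\psi=(r(y)-r(y'))\int\psi^*$. When the answers agree, both sides vanish, the left by oddness.

Let $\mathcal C_y$ be the cone of logits whose greedy response is $y$. Let $\mathcal C$ be the union of these cones over correct $y$. Then $J(u)=\int_{\mathcal C}F_{u,1}$, which is smooth.

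Fix $v$ and take the vector field $F=F_{u,\Phi v}$. Differentiating $\mathbb Ef(\Phi(u+\epsilon v))$ for test functions $f$ shows that the density of $\Phi(u+\epsilon v)$ has derivative $-\operatorname{div}F$ at $\epsilon=0$. Up to null sets, the boundary of $\mathcal C_y$ consists of the sets $\Gamma$ for $y'\ne y$, with inward normals $\nu/\sqrt2$. Hence
$$
v\cdot\nabla J(u)=-\int_{\mathcal C}\operatorname{div}F=\sum_{\{y,y'\}}(r(y)-r(y'))\int_\Gamma\frac{F\cdot\nu}{\sqrt2}.
$$
Comparison with (2) and (3) proves (d), with $c_*=\eta\int\psi^*$.

**Step 5: The internal mean.** Now $\int\psi=0$, so we may subtract $F(\xi)$ inside the double integral in (3). On $\Gamma$ we have $\theta(R\xi)\to0$. By dominated convergence, $R^2$ times (3) with $K=\psi$ tends to
$$
\frac1{2\sqrt2}\int\Delta\psi(\Delta)\,d\Delta\int_\Gamma\nu\cdot\nabla F .
$$

Let $\mathcal E(z)$ be the remainder for $g$ in (2). It vanishes if there is only one sibling pair. Otherwise write
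$$
\mathcal E=\sum_{P\ne P'}(\mathcal E/\varepsilon_2)\,e^{-(\delta_P+\delta_{P'})/4}.
$$
For one term, let $L$ be the common kernel of the two gap forms, which has codimension two. Then $R^2$ times the integral of that term against $F$ equals
$$
\int_L\int_{L^\perp}F(\xi+x/R)\,(\mathcal E/\varepsilon_2)(R\xi+x)\,e^{-(\delta_P(x)+\delta_{P'}(x))/4}\,dx\,d\xi .
$$
The integrand has an integrable bound independent of $R$. We check that it converges almost everywhere.

Each linear form in $R\xi+x$ is either constant in $R$ or tends to $\pm\infty$. So all token probabilities, scores and indicators $\chi$ converge, and $\varepsilon_2$ has a positive limit. Groups of vanishing probability contribute nothing in the limit, and neither do terms $\psi(\Delta)$ with $|\Delta|\to\infty$.

In every remaining term, each splitting pair has $\nu\cdot\xi=0$, and the corresponding log-likelihood ratio converges. For almost every $\xi\in L$, the equality $\nu\cdot\xi=0$ forces $\nu\in L^\perp$. Translating $x$ by $\lambda\nu$ then adds $2\lambda$ to that log-ratio, so its limit is nonzero for almost every $x$. Assumption 2(1) now gives convergence of the integrand.

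Thus $R^2\,\mathbb E[g\mid z=R\,\cdot\,]$ converges as a tempered distribution. By the Banach–Steinhaus theorem, the convergence is uniform on each compact family $\{F_{u,Q}:u\in\mathbb S\}$. The limit is smooth in $u$ because $F_{u,Q}$ is. This proves (e). ∎

### A.2 Dynamics of the Norm and the Direction

To treat both theorems together, write $w_{t+1}=w_t+\zeta_t+\iota_t$.

- For Theorem 2, $\zeta_t$ is a checked update with probability $p_t$ and an internal update otherwise. Here $\iota_t=0$.
- For Theorem 1, set $p_t=0$. Let $\zeta_t$ be the internal update and $\iota_t$ the correction caused by a call.

We have $|\iota_t|\le C|\Phi_t|$, and $\Phi_t$ has all moments. By Borel–Cantelli, $|\Phi_t|=O(t^\epsilon)$ almost surely for every $\epsilon>0$. Hence, for some $a'<1/3$,
$$
S_T:=\sum_{t<T}|\iota_t|=O(T^{a'})\quad\text{almost surely}. \tag{4}
$$
Also $w_t\neq0$ almost surely. Indeed, if the internal or verified $g$ is nonzero, then $g\cdot\Phi v$ has a conditional density for any unit $v\perp u_t$.

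**Lemma A.2.** Almost surely, $ct\le R_t^3\le Ct$ for all large $t$. For spot checking with $x=|w_0|^3$, the probability that $c(t+x)\le R_t^3\le C(t+x)$ for all $t$ tends to one as $x\to\infty$.

*Proof.* Put $D=2w\cdot\zeta+|\zeta|^2$. Then
$$
|w+\zeta|^3-R^3=\tfrac32RD+O(D^2/R). \tag{5}
$$
By Lemma A.1(a)–(c), there is $R_1\ge3$ such that, for $R\ge R_1$, this increment has mean in $[c,C]$ and second moment at most $CR$.

Next let $0<R<R_1$. We claim that $|w+\zeta|\ge2R_1$ with probability at least $c$. Choose a type with a correct $y$ and an incorrect $y'$. Restrict $\Phi u$ to a ball so small that $\pi(y),\pi(y')\ge c$ and $|\Delta|\le1$. Almost surely $\Delta\ne0$. Assumption 2(3), or the formula for verified advantages, then gives $|g|\ge c$ with probability at least $c$.

For unit $v\perp u$, the density of $(\Phi u,\Phi v)$ is bounded below on bounded sets, uniformly in $u$ and $v$. Given $\Phi u$, the vector $g$ is independent of $\Phi v$. So $\eta|g\cdot\Phi v|\ge2R_1$ with probability at least $c$, which proves the claim.

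Set $Z(w)=\max(|w|,R_1)^3$. At every $w\neq0$, the increment $Z(w+\zeta)-Z(w)$ now has mean in $[c,C]$ and second moment at most $CZ(w)^{1/3}$. Let $M_t$ be the martingale formed from these centered increments. Write $Z_t=Z(w_t)$ and $\bar Z_t=\max_{s\le t}Z_s$. Then
$$
Z_t=Z_0+B_t+M_t+O\big((\bar Z_t^{1/3}+S_t)^2S_t\big),\qquad ct\le B_t\le Ct. \tag{6}
$$
The martingale $\sum_s(M_{s+1}-M_s)/(s+\bar Z_s)$ has total variance at most
$$
C\sum_s(s+Z_0)^{-5/3}\le CZ_0^{-2/3}.
$$
It therefore converges, and Kronecker's lemma gives $M_t=o(t+\bar Z_t)$. By (4), the last term of (6) is also $o(t+\bar Z_t)$. Equation (6) first gives $\bar Z_t=O(t)$ and then both eventual bounds.

For the uniform statement, fix a small $\epsilon$. By Doob's inequality, the weighted martingale stays within $\epsilon$ of zero with probability at least $1-C\epsilon^{-2}x^{-2/3}$. On that event, summation by parts gives $|M_t|\le2\epsilon(t+\bar Z_t)$ for all $t$. Now apply (6) with $S_t=0$. ∎

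For smooth $f$ on $\mathbb S$ and large $R$, Taylor's formula for $f(u+\zeta/R)$ and Lemma A.1 give
$$
\mathbb E[f(w+\zeta_t)-f(w)]=R^{-3}\Big[(c_*p_tR\,\nabla J+\tilde b)\cdot\nabla f+\tfrac12\operatorname{tr}(\tilde\Sigma\,\nabla^2f)\Big]+O(\|f\|_{C^3}R^{-4}), \tag{7}
$$
$$
\mathbb E|f(w+\zeta_t)-f(w)|^k\le C_k\|f\|_{C^1}^k\,R^{-k-1}. \tag{8}
$$
Derivatives are evaluated at $u$. The coefficients $\tilde b$ and $\tilde\Sigma$ are bounded, and $\tilde\Sigma\succeq cI$ on $u^\perp$. The Taylor remainder is at most $C\|f\|_{C^3}(|\zeta|/R)^3$ for every $\zeta$. For $|\zeta|>R/2$, this holds because each term of the expansion obeys that bound separately.

### A.3 Proof of Theorem 1, Parts 1 and 3

We identify a scaling limit of the whole trajectory and show that only one law is possible. With $b$ and $\Sigma$ taken from the internal update, define
$$
\mathcal Af=b\cdot\nabla f+\tfrac12\operatorname{tr}(\Sigma\nabla^2f),\qquad \kappa=3u\cdot b+\tfrac32\operatorname{tr}\Sigma .
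$$
By Lemma A.1, $\mathcal A$ is a smooth elliptic operator on $\mathbb S$. Part (c) gives $u\cdot b\ge0$, so $\kappa$ is smooth and positive.

We use the following classical facts about a smooth elliptic diffusion on a compact connected manifold [19]. Its martingale problem is well posed. It has a unique invariant law, and its semigroup applied to a continuous function converges uniformly to the invariant mean. The stationary process stays in any given nonempty open set, for any given bounded time, with positive probability.

For $\tau>0$, set $U^T(\tau)=u_{\lfloor T\tau\rfloor}$ and $X^T(\tau)=R^3_{\lfloor T\tau\rfloor}/T$. Fix an interval $[\tau_0,\tau_1]\subset(0,\infty)$, and stop the process if the bounds of Lemma A.2 fail there. The probability of stopping tends to zero. By (4), the total effect of the corrections $\iota_t$ on both processes also tends to zero.

By (7) and (8), the remaining increments of $U^T$ have conditional means and variances $O(1/T)$. Their third absolute moments sum to $O(T^{-1/3})$. By (5), the remaining increments of $X^T$ have conditional mean $(\kappa(u_t)+o(1))/T$, and their variances sum to $O(T^{-2/3})$.

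Aldous's criterion [18] now gives tightness, and every limit is continuous. The associated martingales are bounded in $L^2$, so the martingale property passes to the limit. Every subsequential limit $(U,X)$ on $(0,\infty)$ therefore satisfies
$$
c\tau\le X(\tau)\le C\tau,\qquad X(\tau)=\int_0^\tau\kappa(U(s))\,ds .
$$
Moreover, for every smooth $f$ and every $\tau_0>0$, the process
$$
f(U(\tau))-\int_{\tau_0}^\tau\frac{\mathcal Af(U(s))}{X(s)}\,ds,\qquad \tau\ge\tau_0,
$$
is a martingale.

For $\ell\in\mathbb R$, let $\tau(\ell)=X^{-1}(e^\ell)$, which is a bounded stopping time. Put $V(\ell)=U(\tau(\ell))$. Since $d\tau/X=d\ell/\kappa$, the process $V$ solves the martingale problem for $\mathcal A/\kappa$ on the whole real line.

Let $P_s$ be the semigroup of this operator. Then $\mathbb Ef(V(\ell))=\mathbb E\,P_sf(V(\ell-s))$ for every $s>0$. Letting $s\to\infty$ shows that $V$ is the stationary diffusion. Finally,
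$$
U(1)=V(\ell_*),\qquad\text{where}\qquad\int_{-\infty}^{\ell_*}\frac{e^\ell}{\kappa(V(\ell))}\,d\ell=1 .
$$
So the law $\mu$ of $U(1)$ is the same for all subsequences, base models and admissible strategies. Taking the strategy that never calls shows that $\mu$ does not depend on the correct answers.

Since $e^{\ell_*}\in[\min\kappa,\max\kappa]$, the last classical fact shows that $\mu$ has full support. Lemma A.1(a) gives the convergence of expected accuracy. This proves part 1.

For part 3, replacing $w$ by $-w$ exchanges the probabilities of the two responses. By Assumption 2(1), it negates the internal update in law. Pure RLIF started from $-w_0$ is therefore the negative, in law, of pure RLIF started from $w_0$. Both have the limit $\mu$, so $\mu$ is symmetric. Since $J(-u)=1-J(u)$, we get $\int J\,d\mu=1/2$. ∎

### A.4 Proof of Theorem 1, Part 2, and Theorem 2, Part 1

It suffices to fix $O$ from a countable base and a rational $\delta>0$. Choose a smooth $h:\mathbb S\to[0,1]$ whose critical points all lie in $O$. To obtain one, compose a height function with a diffeomorphism that takes two points of $O$ to the poles. Then $|\nabla h|\ge c$ outside $O$.

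On the window $[T,T^{1+\delta}]$, set
$$
\Lambda=\tfrac1{10}\log\log T,\qquad f=e^{\Lambda h}\in[1,(\log T)^{1/10}].
$$
Under the bounds of Lemma A.2, $p_tR_t=o(\Lambda)$ uniformly on the window. Recall that $\nabla h\perp u$. For large $T$ and $u_t\notin O$, the drift (7) is therefore at least
$$
R_t^{-3}f\cdot\big(c\Lambda^2-C\Lambda(1+p_tR_t)\big)-C\Lambda^3e^\Lambda R_t^{-4}\ \ge\ c/t .
$$
If the direction avoids $O$ throughout the window, these drifts sum to at least $c\delta\log T$. By (4) and a dyadic sum, the corrections $\iota_t$ change $f$ by a total of $O(\Lambda e^\Lambda T^{a'-1/3})=o(1)$.

Let $M$ be the sum of the centered increments $f(w_t+\zeta_t)-f(w_t)$ over those steps of the window where $R_t^3\ge ct$. By (8), $\mathbb EM^2\le C\Lambda^2(\log T)^{6/5}$. Hence
$$
\Pr\big(|M|>(\log T)^{4/5}\big)\le C(\log T)^{-1/3}.
$$
This bound is summable along $T_k=\exp((1+\delta)^k)$. So almost surely, for all large $k$, avoiding $O$ throughout $[T_k,T_{k+1}]$ would increase $f$ by at least
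$$
c\delta\log T_k-(\log T_k)^{4/5}-o(1).
$$
That exceeds the range of $f$. Every late window $[T_k,T_{k+1}]$ therefore contains a visit.

Every late interval $[T,T^{(1+\delta)^2}]$ contains such a window, and $\delta$ was arbitrary. The accuracy statements follow from Lemmas A.1(a) and A.2. ∎

### A.5 Proof of Theorem 2, Parts 2 and 3

The critical values of $J$ form a compact set, which is null by Sard's theorem. So every open interval contains an interval $[j_1,j_2]$ with no critical value. On $J^{-1}([j_1,j_2])$ we have $|\nabla J|\ge c$. We show that such an interval is crossed only finitely often.

Let $x=\max(|w_0|,R_1)^3$ and $\bar t=t+x$. Define
$$
\Lambda_t=\frac{3\log\log\bar t}{j_2-j_1},\qquad f_t=e^{-\Lambda_t(J-j_1)},\qquad Y_t=\min\{1,f_t(u_t)\}.
$$
Suppose $c\bar t\le R_t^3\le C\bar t$. By (7), the drift of the fixed function $f_t$ is at most
$$
R_t^{-3}f_t\cdot\big(C\Lambda_t^2-c_*p_tR_t\Lambda_t|\nabla J|^2\big)+C(\log\bar t)^C\,\bar t^{-4/3}. \tag{9}
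$$
The ratio $p_tR_t/\Lambda_t$ exceeds any prescribed constant for all large $t$. If all $p_t>0$ and $x$ is large, it does so for every $t$. To see this, note that $s^{1/3}/\log\log s$ increases for $s\ge27$, which handles all but finitely many $t$. Increasing $x$ handles the rest.

At such times there are three cases.

- If $J(u_t)\in[j_1,j_2]$, the first term of (9) is nonpositive.
- If $J(u_t)>j_2$, then $f_t(u_t)\le(\log\bar t)^{-3}$.
- If $J(u_t)<j_1$, then $Y_t=1\ge Y_{t+1}$.

Because $\Lambda_t$ increases, $Y_{t+1}\le\min\{1,f_t(u_{t+1})\}$. In all three cases, with $\mathcal F_t$ the history,
$$
\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+e_t,\qquad e_t=\frac{C}{\bar t\log^2\bar t}.
$$
Thus $Y_t+\sum_{s\ge t}e_s$ is a nonnegative supermartingale when started at a large time $t_0$ and stopped at the first later failure of the norm bounds.

By Lemma A.2, almost surely there is a $t_0$ for which it is never stopped. Hence $Y_t$ converges almost surely. Now $Y_t=1$ when $J(u_t)\le j_1$, and $Y_t\le(\log\bar t)^{-3}$ when $J(u_t)\ge j_2$. These two events cannot both occur infinitely often. Applying this to all such intervals with rational endpoints shows that $J(u_t)$ converges, and so does $\mathrm{ACC}(w_t)$.

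On the event that the limit is not a critical value, $|\nabla J(u_t)|$ is eventually bounded away from zero. Equation (7) with $f=J$ then gives drift at least $c/t$ for large $t$. By (8), the martingale part has predictable variation $O(\log t)$, so it is $o(\log t)$ almost surely. This contradicts $J\le1$ and proves part 2.

For part 3, choose $[j_1,j_2]\subset(J(u_0)-\epsilon/2,\ J(u_0))$. For large $x$ we may start the supermartingale at $t_0=0$, where its value is at most $C/\log x$. By the maximal inequality, the probability that $J(u_t)\le j_1$ before the norm bounds fail is at most $C/\log x$. The uniform statement of Lemma A.2 and Lemma A.1(a) finish the proof.

Finally, once $R_t\ge1$, the conditional probability of a call at step $t$ is at most $Cp_t/R_t$. Lemma A.2 and Lévy's conditional Borel–Cantelli lemma give the bound on $N_T$. ∎

### A.6 Proof of Proposition 3

The mean flow is $\dot w=\mathbb E[\psi(w\cdot x)\,x]$. For majority vote, $\psi$ is Lipschitz, odd and positive on $(0,\infty)$, and $|\psi(h)|\le Ce^{-|h|}$. By oddness we may take $x\sim N(m,I)$. With $\gamma=u\cdot m$,
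$$
R\dot R=\mathbb E[(w\cdot x)\,\psi(w\cdot x)],\qquad \dot\gamma=\frac{|m|^2-\gamma^2}{R}\;\mathbb E\,\psi(w\cdot x).
$$
Let $\varphi$ be the standard normal density. In this proof, constants may depend on $w_0$. For $R\ge|w_0|$ and $\gamma\in[u_0\cdot m,|m|]$, the first expectation is of order $1/R$, and
$$
\mathbb E\,\psi(w\cdot x)=\frac1R\int_0^\infty\psi(h)\big[\varphi(h/R-\gamma)-\varphi(h/R+\gamma)\big]\,dh\ \ge\ \frac c{R^2}.
$$
So $R$ and $\gamma$ are nondecreasing, $R^3\asymp1+t$, and $\dot\gamma\ge c(|m|^2-\gamma^2)/(1+t)$. It follows that $\gamma\to|m|$, which proves part 1.

For part 2, choose a time $T$ at which the flow has accuracy above $J^*-\epsilon/2$. The mean field is bounded and Lipschitz. The martingale part of the first $\lfloor T/\eta\rfloor$ updates has variance $O(\eta T)$. Doob's and Gronwall's inequalities then give $w_{\lfloor T/\eta\rfloor}\to w(T)$ in probability as $\eta\to0$.

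Part 3 follows from Theorem 1. For part 4, the only critical values of $J$ are $J^*$ and $1-J^*$. By Theorem 2(2), the accuracy converges to one of them. Theorem 2(3) excludes $1-J^*$ with probability tending to one. ∎
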